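# Stochastic Maximization of the True AUC: A Sharp Threshold for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms for AUC maximization usually minimize a convex surrogate, and they need not approach the best AUC of a linear scorer. We study when the AUC itself can be maximized if the two classes have unknown log-concave distributions. Let $R^*$ be the smallest misranking probability of a linear scorer, and let $\chi$ be the largest ratio between the standard deviations of the two classes in a common direction. If $R^*\le c_0/\chi$ for an absolute constant $c_0$, then every critical point of the AUC is a global extremum, and a one-pass stochastic gradient method converges to $R^*$. If $c_0$ is replaced by $3$, the problem becomes NP-hard. No condition on $R^*$ is needed when the classes are symmetric or are translates of each other. With $O(n)$ examples per class and well-conditioned features, the method uses $O(d+\sqrt{n/d})$ memory and has expected AUC regret $O(\sqrt{d/n})$. We prove dimension-free quadratic growth bounds for the AUC, which improve this to $O(d/n)$ in nondegenerate cases. Both rates are minimax optimal. In contrast, a single two-dimensional instance covered by our results defeats every convex surrogate.

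## 1 Introduction

The area under the ROC curve (AUC) is a standard way to judge a scoring rule when one class is rare. Let $x^+,x^-\in\mathbb R^d$ be independent examples from the positive and negative classes, and put $Z=x^+-x^-$ and $\Delta=\mathbb EZ$. For a linear scorer $w\ne0$, define
$$R(w)=1-\mathrm{AUC}(w)=\Pr\{w^\top Z\le0\},\qquad R^*=\min_{w\neq 0}R(w).$$
The function $R$ is not convex, and its empirical version is piecewise constant. Scalable methods therefore replace the indicator by a convex loss. For the square loss, Lei and Ying (2019) split $Z$ into $\Delta$ and a centered remainder, and used running class means in place of stored examples. Their algorithm costs $O(d)$ per example. A quadratic growth property gives it the rate $\widetilde O(1/n)$ without regularization.

That rate concerns the surrogate. The usual justification is consistency (Gao and Zhou, 2015), which refers to minimization over all measurable scorers. Over linear scorers the square loss sees only two moments of the data, and its minimizer generally does not minimize $R$. Can a streaming algorithm of similar cost converge, equally fast, to $R^*$ itself?

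We answer this question for classes with log-concave densities. These include Gaussian, exponential and logistic features, uniform distributions on convex bodies, and their affine images and independent sums. The log-likelihood ratio is a difference of two unknown convex functions, so the Bayes ranking need not be linear.

### 1.1 Related Work

Earlier work falls into three groups.

The first group optimizes surrogates. It includes the one-pass method of Gao et al. (2013), the saddle point methods of Ying et al. (2016) and Liu et al. (2018), and the proximal method of Lei and Ying (2019). Yang and Ying (2022) survey later developments. These results need few distributional assumptions, but they do not imply that $R(w)\to R^*$.

The second group treats the indicator loss directly. Empirical AUC maximizers have good statistical rates, helped by the smoothing effect of $U$-statistics (Sherman, 1993; Clémençon et al., 2008). However, the underlying problem of finding a densest halfspace is NP-hard (Johnson and Preparata, 1978). Herschtal and Raskutti (2004) use gradient steps on a smoothed AUC without a global guarantee. Closed forms are available for Gaussian classes (Su and Liu, 1993; Ghanbari and Scheinberg, 2018). Single-index methods assume a linear Bayes ranking (Kalai and Sastry, 2009). For classification with a log-concave *marginal* and arbitrary labels, efficient algorithms achieve a constant multiple of the optimal error (Awasthi et al., 2017; see Zheng, 2026, for affine halfspaces). Diakonikolas et al. (2020) obtain such a bound by studying stationary points of a smoothed loss, and we follow that general strategy. Our assumption on the classes is incomparable with theirs, and our goal is the exact optimum.

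The third group comes from convex geometry and stochastic programming. The number $R^*$ is the halfspace depth of the origin under the law of $Z$ (Nagy et al., 2019). For symmetric log-concave laws, flotation surfaces and linear chance constraints are convex (Meyer and Reisner, 1991; Lagoa et al., 2005; Bobkov, 2010). Lemma 13 below is a form of this known fact. Convexity at small violation probabilities, called eventual convexity, has been proved for several other models (Henrion and Strugarek, 2008; Laguel et al., 2021; Zhang and Lisser, 2025). Lemma 12 is a statement of that type.

### 1.2 Main Contributions

Table 1 compares our guarantees with earlier ones.

| Method | Quantity controlled | Memory | Rate |
|---|---|---|---|
| Gao et al. (2013) | square surrogate | $O(d^2)$ | $O(1/\sqrt n)$ |
| Lei and Ying (2019) | square surrogate | $O(d)$ | $\widetilde O(1/n)$ |
| Empirical AUC maximization | true AUC | $O(nd)$ | $O(\sqrt{d/n})$, no efficient algorithm in general |
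| Theorem 3 | true AUC | $O(d+\sqrt{n/d})$ | $O(\sqrt{d/n})$ |
| Corollary 6 | true AUC | $O(d+\sqrt{n/d})$ | $O(d/n)$ |

*Table 1. Conditioning constants are suppressed. Only the last two rows require log-concavity.*

- We locate the boundary between tractable and NP-hard AUC maximization at $R^*\asymp1/\chi$, up to an absolute constant (Theorems 3 and 7). The boundary is affine invariant and does not depend on the dimension.
- On the tractable side, and for symmetric or translated classes, we give a one-pass algorithm with minimax optimal dependence on $d$ and $n$.
- We describe the global landscape of the AUC. For any two log-concave classes, every critical point with $R(w)\le1/2$ satisfies $R(w)\le4R^*$. We also prove quadratic growth, which in the symmetric case rests on a quantitative form of Busemann's inequality (Lemma 15).

**Organization of the paper.** Section 2 describes the algorithm. Sections 3 and 4 state the convergence results and the lower bounds. Section 5 contains the proofs, and Section 6 concludes. Throughout, $c,C$ are positive absolute constants that may change between occurrences, $\mathrm{poly}(\kappa)$ means $C\kappa^C$, and $\|\cdot\|$ is the Euclidean norm. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

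## 2 Proposed Algorithm

Examples arrive independently, with $\Pr\{y=1\}=p\in(0,1)$. The following assumption is always in force.

**Assumption 1 (Log-concave classes).** We have $d\ge2$, and $x^+,x^-$ have log-concave densities. Their covariances satisfy $\Sigma_\pm\succeq I$, and $\mathbb E[x^\pm(x^\pm)^\top]\preceq\kappa I$ for a known $\kappa$.

Let $\chi\ge1$ be the smallest number with $\chi^{-2}\Sigma_-\preceq\Sigma_+\preceq\chi^2\Sigma_-$. Then $\chi\le\sqrt\kappa$ and $\|\Delta\|\le2\sqrt\kappa$. Fix a unit minimizer $w^*$ of $R$.

If $f^\pm$ is the density of the score $w^\top x^\pm$, then
$$-\nabla R(w)=\mathbb E\big[x^+f^-(w^\top x^+)\big]-\mathbb E\big[x^-f^+(w^\top x^-)\big].$$
Each example interacts with the other class only through a one-dimensional density. It therefore suffices to store scores, and no feature vectors need be kept.

To estimate the gradient at $w$, read $m$ examples of each class and store their scores $s_j^\pm$. Set
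$$\hat f^\pm(s)=\tfrac12\,\#\{j:|s-s_j^\pm|\le1/m\}.$$
Then read $m$ fresh examples of each class and accumulate
$$g(w)=\frac1m\sum_{i=1}^m\Big[x_i^+\hat f^-(w^\top x_i^+)-x_i^-\hat f^+(w^\top x_i^-)\Big].\tag{2.1}$$
In each phase, surplus examples of either class are discarded.

**Proposition 1.** *If $\|w\|\ge1$, then*
$$\|\mathbb Eg(w)+\nabla R(w)\|\le C\sqrt\kappa/m,\qquad \mathbb E\|g(w)-\mathbb Eg(w)\|^2\le C\kappa d/m.$$

*Proof.* We use the functions $M_j,M_j^\pm$ of Section 5.1 and Lemma 10. Let $\delta_m=\frac m2\mathbb 1_{[-1/m,1/m]}$, and let $v$ be a unit vector. Then $v^\top\mathbb Eg=\int\delta_mM_1$, while $-v^\top\nabla R=M_1(0)$. The Lipschitz bound on $M_1$ gives the first claim.

The positive half of $v^\top g$ is a two-sample $U$-statistic with kernel $\psi(x,s)=(v^\top x)\delta_m(w^\top x-s)$. Its variance is at most
$$\tfrac1m\mathbb E\big(\mathbb E[\psi\mid x]\big)^2+\tfrac1m\mathbb E\big(\mathbb E[\psi\mid s]\big)^2+\tfrac1{m^2}\mathbb E\psi^2
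\le\frac{\kappa\|M_0^-\|_\infty^2+\|M_1^+\|_\infty^2+\|M_2^+\|_\infty}{m}\le\frac{C\kappa}m,$$
where we used $\delta_m^2=\frac m2\delta_m$. The negative half is treated in the same way. Summing over an orthonormal basis completes the proof. ∎

**Algorithm.** Given $n\ge d$, put $m=\lceil\sqrt{n/d}\rceil$ and $T=\lceil n/m\rceil$.

1. From $n$ examples of each class, compute the difference $\hat\Delta$ of the sample means. Set $e=\hat\Delta/\|\hat\Delta\|$, $w_1=e$ and $\mathcal W=\{w:w^\top e=1,\ \|w\|\le16\sqrt\kappa\}$.
2. For $k=1,\dots,T$, compute $g(w_k)$ from fresh examples and update
$$w_{k+1}=\Pi_{\mathcal W}\big(w_k+\eta_kg(w_k)\big).\tag{2.2}$$

The set $\mathcal W$ is a ball in a hyperplane, so the projection $\Pi_{\mathcal W}$ costs $O(d)$. With sorted scores, each example takes $O(d+\log m)$ amortized operations. The memory is $O(d+m)$ numbers, which is $O(d)$ whenever $n\le d^3$. At most $5n$ examples of each class are used, and the expected length of the stream is at most $5n/(p(1-p))$.

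## 3 Main Convergence Results

We consider two regimes. The absolute constant $c_0>0$ is fixed in Section 5.2.

**Assumption 2.** At least one of the following holds.

- **(H)** High AUC: $R^*\le c_0/\chi$.
- **(S)** Symmetric difference: $Z-\Delta$ and $\Delta-Z$ have the same law, and $\Delta\ne0$.

Condition (H) places no further restriction on the shapes of the classes. By the exponential tails of log-concave laws, it holds once $\|(\Sigma_++\Sigma_-)^{-1/2}\Delta\|\ge C\log(2\chi)$.

Condition (S) allows any amount of overlap. It holds for two centrally symmetric classes of unrelated shapes. It also holds when one class is a translate of the other, however skewed they are. We exclude $\Delta=0$ only because $R$ is then constant.

### 3.1 General Convergence Rates

The first result explains why a local method succeeds.

**Theorem 2.**

(a) *Under Assumption 1 alone, every critical point of $R$ with $R(w)\le1/2$ satisfies $R(w)\le4R^*$.*

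(b) *Under Assumption 2, every unit $w$ with $w^\top\Delta\ge0$ satisfies*
$$-\langle w^*,\nabla R(w)\rangle\ge c\kappa^{-3}\big(R(w)-R^*\big).\tag{3.1}$$
*In particular, every critical point is a global minimizer or the negative of one.*

Let $\eta_0=c\kappa^{-5}$, with $c$ sufficiently small.

**Theorem 3.** *Suppose Assumption 2 holds. Run (2.2) with $\eta_k=\eta_0/d$, and let $\hat w$ be an iterate whose index is drawn in advance uniformly from $\{1,\dots,T\}$. Then*
$$\mathbb ER(\hat w)-R^*\le\mathrm{poly}(\kappa)\sqrt{d/n}.$$

### 3.2 Fast Convergence Rates

Since $R$ is scale invariant, we express quadratic growth through angles:
$$R(w)-R^*\ge\mu\sin^2\angle(w,w^*)\qquad\text{for all }w\ne0.\tag{3.2}$$
Let $f$ be the density of the optimal margin $(w^*)^\top Z$, and put
$$\gamma=\min\{f(0),\ \|f\|_\infty-f(0)\}.$$

**Theorem 4.**

(a) *Under (H), inequality (3.2) holds with $\mu=c(R^*)^3\kappa^{-4}$.*

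(b) *Under (S), it holds with $\mu=c\gamma^{13}\kappa^{-3}$.*

(c) *If the classes are translates of each other, then $\gamma\ge c\kappa^{-1/2}\min\{R^*,(\frac12-R^*)^2\}$.*

In part (b), two values of a single one-dimensional density control the growth in every direction. Some such condition is needed. Take $x^-$ uniform on $[-2,2]^2$ and $x^+$ uniform on $[-6,10]\times[-2,2]$. Then $R(1,\theta)=3/8$ for all $|\theta|\le1$, and all these scorers are optimal by Theorem 2.

**Theorem 5.** *Suppose Assumption 2 and (3.2) hold with $\mu>0$. Let $\sigma=c\mu\kappa^{-6}$ with $c$ sufficiently small, $k_0=\lceil2/(\sigma\eta_0)\rceil$ and $\eta_k=2/(\sigma(k+k_0))$. Then*
$$\mathbb ER(w_{T+1})-R^*\le\frac{\mathrm{poly}(\kappa)}{\mu^2}\cdot\frac dn.$$

Theorems 4 and 5 give the following corollary.

**Corollary 6.** *Let $\rho>0$. Suppose either that (H) holds and $R^*\ge\rho$, or that the classes are translates and $\rho\le R^*\le\frac12-\rho$. With step sizes determined by $\kappa$ and $\rho$,*
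$$\mathbb ER(w_{T+1})-R^*\le\mathrm{poly}(\kappa/\rho)\,d/n.$$

## 4 Lower Bounds

By Theorem 3 and Markov's inequality, instances with $\chi\le M$ and $R^*\le c_0/M$ can be solved to accuracy $\varepsilon$ in time polynomial in $d$, $\kappa$ and $1/\varepsilon$. Only the constant $c_0$ in this condition can be improved.

**Theorem 7.** *Fix an integer $M\ge7$. Consider the pairs of classes that satisfy Assumption 1 with*
$$\kappa=2M^2,\qquad\chi\le M,\qquad R^*\le3/M.$$
*Suppose an algorithm with sample access to both classes runs in time polynomial in $d$ and $1/\varepsilon$, and on every such pair returns $w$ with $R(w)\le R^*+\varepsilon$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The rates cannot be improved either, even with unlimited memory and time.

**Proposition 8.** *Let $x^-\sim N(0,I)$ and $x^+\sim N(\Delta,I)$. For every $r>0$ and every estimator $\hat w$ based on $n$ positive examples and any number of negative ones,*
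$$\sup_{\|\Delta\|=r}\big(\mathbb ER(\hat w)-R^*\big)\ge ce^{-r^2/4}\min\{r,\ d/(nr)\}.$$

The choice $r=\sqrt{d/n}$ matches Theorem 3 on instances satisfying (S). A large constant $r$ matches Corollary 6 in both of its cases.

Finally, no convex surrogate has these guarantees. The next result is in the spirit of Long and Servedio (2010). We set $R(0)=1/2$.

**Proposition 9.** *There are two translated classes in $\mathbb R^2$, satisfying Assumption 1 with $\kappa=2$, with the following property. For every nonconstant convex $\ell:\mathbb R\to[0,\infty)$ and every $\lambda\ge0$, each minimizer of $\mathbb E\ell(w^\top Z)+\lambda\|w\|^2$ has $R(w)\ge R^*+1/300$.*

## 5 Proofs

Section 5.1 collects regularity properties. Sections 5.2 and 5.3 prove Theorems 2 and 4. Section 5.4 derives the rates, and Section 5.5 proves the lower bounds. Standard facts about log-concave functions are stated in Appendix A.

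### 5.1 Properties of the Objective Function

For $w\ne0$, define $M_j(s)=M_j(s;w,v)$ by requiring
$$\mathbb E\big[(v^\top Z)^j\psi(w^\top Z)\big]=\int\psi(s)M_j(s)\,ds$$
for bounded $\psi$. Thus $M_0=f_w$ is the density of $w^\top Z$, and $f_w\le1$ when $\|w\|\ge1$. Define $M_j^\pm$ in the same way with $x^\pm$ in place of $Z$. Write $|w\wedge v|=\|w\|\|v\|\sin\angle(w,v)$.

**Lemma 10.**

(a) *Let $\|w\|\ge1$, $\|v\|=1$ and $j\le2$. Then $|M_j^\pm|,|M_j|\le C\kappa^{j/2}$, and $M_j$ is $C\kappa^{j/2}$-Lipschitz.*

(b) *The function $R$ is $C^1$ away from $0$, with $v^\top\nabla R(w)=-M_1(0)$ and $w^\top\nabla R(w)=0$. Along segments in $\{\|w\|\ge1\}$, the map $\nabla R$ is $C\kappa$-Lipschitz and $w\mapsto f_w(s)$ is $C\sqrt\kappa$-Lipschitz. On this set, $\|\nabla R(w)\|^2\le C\kappa(R(w)-R^*)$.*

(c) *Let $w_\theta=w+\theta v\ne0$ for $\theta\in[0,\theta_0]$. Suppose that for each $\theta$ we have $M_2'(s;w_\theta,v)\ge b$ for almost every $s$ near $0$. Then $R(w_\theta)-b\theta^2/2$ is convex on $[0,\theta_0]$.*

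(d) *For linearly independent $w,v$, the pair $(w^\top Z,v^\top Z)$ has a continuous density bounded by $C/|w\wedge v|$.*

*Proof.* (a) Project $x^\pm$ on a plane containing $w$ and $v$. Choose isotropic coordinates $(z_1,z_2)$, with density $q$, such that
$$w^\top x^\pm=a+\sigma z_1,\qquad v^\top x^\pm=b_0+b_1z_1+b_2z_2.$$
Here $\sigma\ge1$ and $b_0^2+b_1^2+b_2^2\le\kappa$. Then
$$M_j^\pm(a+\sigma z_1)=\sigma^{-1}\int(b_0+b_1z_1+b_2z_2)^jq(z)\,dz_2.$$
Split the integral according to the sign of the affine factor. By Lemma A.1(a,c), each part is, up to sign, a log-concave function of $z_1$ bounded by $C\kappa^{j/2}$. Log-concave functions are unimodal. Hence the supremum, the $L^1$ norm and the total variation of $M_j^\pm$ are all at most $C\kappa^{j/2}$.

By the binomial formula, $M_j$ is a linear combination of the convolutions $M_i^+*M_{j-i}^-(-\,\cdot)$. Each is bounded by the supremum of one factor times the $L^1$ norm of the other. Its Lipschitz constant is at most the supremum of one factor times the total variation of the other.

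(b), (c) Let $R^\tau(w)=\mathbb E\Phi(-w^\top Z/\tau)$, and let $\varphi_\tau$ be the $N(0,\tau^2)$ density. Then
$$\partial_vR^\tau=-\int\varphi_\tau M_1,\qquad\partial_v^2R^\tau=\int\varphi_\tau M_2',\qquad\partial_v\mathbb E\varphi_\tau(w^\top Z-s)=-\int\varphi_\tau(\cdot-s)M_1'.$$
As $\tau\to0$, part (a) shows that $R^\tau$ and $\nabla R^\tau$ converge locally uniformly. This gives the gradient formula and the Lipschitz bounds. Fatou's lemma, applied to the uniformly bounded functions $\theta\mapsto\partial_v^2R^\tau(w_\theta)$, gives (c).

Scale invariance gives $w^\top\nabla R(w)=0$. A gradient step from $w$ therefore stays in $\{\|w\|\ge1\}$. A step of size $1/(C\kappa)$ lowers $R$ by at least $\|\nabla R(w)\|^2/(2C\kappa)$, which proves the last claim of (b).

(d) The density is a convolution of bounded densities, so it is continuous. Its covariance determinant is at least $|w\wedge v|^2$, and Lemma A.1(c) applies. ∎

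### 5.2 Critical Points

The first lemma handles scorers whose error is far from optimal.

**Lemma 11.** *Let $w\neq\pm w^*$ be a unit vector with $\rho:=\min\{R(w),1-R(w)\}>4R^*$. Then*
$$-\langle w^*,\nabla R(w)\rangle\ge c\kappa^{-1}\rho^2\Big(1-2\sqrt{R^*/\rho}\Big)\sin\angle(w,w^*).$$

*Proof.* Let $q(u,s)$ be the density of $((w^*)^\top Z,w^\top Z)$. Define $a,b\ge0$ by
$$\frac{a^2}2=\int_0^\infty uq(-u,0)\,du,\qquad\frac{b^2}2=\int_0^\infty uq(u,0)\,du.$$
By Lemmas A.1(b,d) and 10(d),
$$\frac{(a+b)^2}2\ge\int|u|q(u,0)\,du\ge cf_w(0)^2\sin\angle(w,w^*)\ge c\kappa^{-1}\rho^2\sin\angle(w,w^*).$$
Moreover,
$$-\langle w^*,\nabla R(w)\rangle=\frac{b^2-a^2}2=\frac{(a+b)^2}2\Big(1-\frac{2a}{a+b}\Big).$$
It remains to prove that $(a/(a+b))^2\rho\le R^*$. This is an inequality between functionals of $q$. We may assume $q>0$, by convolving with a small Gaussian and passing to the limit.

Let $K$ be the convex set of Lemma A.2(a). By polar integration, the area of $K$ inside any cone with apex $0$ equals the probability of that cone. The points $(-a,0)$ and $(b,0)$ lie on $\partial K$, and $0$ is interior.

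A supporting line at $(b,0)$ has the form $u=b+\beta s$. So one of the sets $K\cap\{s\ge0\}$ and $K\cap\{s\le0\}$ lies in $\{u\le b\}$, and this set has area at least $\rho$. The homothety with center $(-a,0)$ and ratio $a/(a+b)$ maps it into $K\cap\{u\le0\}$, which has area $R^*$. ∎

The next lemma handles scorers with small error. This is where we use that $Z$ is a difference of independent vectors of comparable spread.

**Lemma 12.** *There is an absolute $c_1\in(0,1/10]$ with the following property. Let $w,v$ be linearly independent, with $v^\top\Delta=0$ and $R(w)<c_1/\chi$. Then for almost every $s$ near $0$,*
$$M_2'(s;w,v)\ge c\kappa^{-3}R(w)^3\,|w\wedge v|^2/\|w\|^4.$$

*Proof.* Both sides scale alike in $w$ and in $v$. So assume that $S=w^\top Z$ and $Y=v^\top Z$ have variance one. Then $\mathbb EY=0$ and $\frac1{2\kappa}\le\|w\|^2\le\frac12$, and $t=\mathbb ES$ satisfies $|t|\le\sqrt{2\kappa}$.

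Let $q$ be the density of $(S,Y)$. Write $M_2=V_++V_-$, where
$$V_\pm(s)=\int_0^\infty y^2q(s,\pm y)\,dy.$$
Both functions are log-concave. Isotropic coordinates and Lemma A.1(c) give $V_\pm(s)\le Ce^{-c|s-t|}$ and $M_4\le C$. Since $\mathbb EY=0$, Lemma A.1(b,d) gives $\int V_\pm\ge(\mathbb E|Y|/2)^2\ge1/64$. Hence there are an absolute $c_2>0$ and points $s_\pm$ with
$$|s_\pm-t|\le C,\qquad V_\pm(s_\pm)\ge c_2.$$

Let $\sigma_\pm$ be the standard deviations of $w^\top x^\pm$, so that $\sigma_+^2+\sigma_-^2=1$. The density $f_w$ is a convolution of unimodal densities bounded by $1/\sigma_+$ and $1/\sigma_-$. Its Lipschitz constant is thus at most $2/(\sigma_+\sigma_-)\le4\chi$, which implies
$$f_w(s)^2\le8\chi\Pr\{S\le s\}.$$
Choose $s_0>0$ with $\Pr\{S\le s_0\}\le c_1/\chi$. If $c_1$ is small enough, Cauchy–Schwarz gives, for all $s\le s_0$,
$$V_\pm(s)\le\sqrt{f_w(s)M_4(s)}\le Cc_1^{1/4}\le c_2/2.$$
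In particular $s_\pm>s_0$. By concavity of $\log V_\pm$, for almost every $s$ near $0$,
$$V_\pm'(s)\ge\frac{\log2}{s_\pm-s}V_\pm(s)\ge c\kappa^{-1/2}V_\pm(s).$$
Near $0$, Lemmas A.1(b,d) and 10(d) give $M_2(s)\ge cf_w(s)^3|w\wedge v|^2\ge cR(w)^3|w\wedge v|^2$. The claim follows from $\|w\|^{-4}\le4\kappa^2$. ∎

Under symmetry the AUC has the form of Fisher's ratio, with a norm that need not be Euclidean.

**Lemma 13.** *Under (S), there is a norm $\Psi$ with $2\|w\|\le\Psi(w)\le5\sqrt\kappa\|w\|$ and*
$$\tfrac12-R(w)=w^\top\Delta/\Psi(w).$$

*Proof.* Let $U$ be independent of $Z$ and uniform on $[-1,1]$. The vector $X=Z-\Delta+U\Delta$ is symmetric and log-concave. Let $1/\Psi(w)$ be the density of $w^\top X$ at $0$. By Lemma A.2(b), $\Psi$ is a norm. If $t=w^\top\Delta\ne0$, then
$$\frac1{\Psi(w)}=\frac{\Pr\{|w^\top(Z-\Delta)|\le|t|\}}{2|t|}=\frac{1/2-R(w)}t.$$
If $t=0$, then $R(w)=1/2$. Finally, $\operatorname{Var}(w^\top X)=w^\top(\Sigma_++\Sigma_-)w+t^2/3$ lies between $2\|w\|^2$ and $2\kappa\|w\|^2$, so Lemma A.1(b) gives the bounds. ∎

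**Proof of Theorems 2 and 4(a).** Theorem 2(a) follows from Lemma 11, the cases $w=\pm w^*$ being trivial. For the rest, let $w$ be a unit vector and $\alpha=\angle(w,w^*)$.

*Condition (H), small error.* Set $c_0=c_1/48$ and $\rho_0=c_1/(3\chi)$, so that $R^*\le\rho_0/16$. Suppose $R(w)\le\rho_0$. Since $f_w\le1$, Lemma A.1(b) gives $1/\mathrm e\le R(w)+(w^\top\Delta)_+$. Hence
$$1/4\le w^\top\Delta\le2\sqrt\kappa,\tag{5.1}$$
and the same holds for $w^*$. Thus $\lambda=w^\top\Delta/(w^*)^\top\Delta$ lies in $[1/(8\sqrt\kappa),8\sqrt\kappa]$.

Assume $w\ne w^*$. Put $v=w-\lambda w^*$ and $w_\theta=\lambda w^*+\theta v$ for $\theta\in[0,1]$. Then $v^\top\Delta=0$, $|w_\theta\wedge v|=\lambda\sin\alpha$ and $\|w_\theta\|\le\max\{1,\lambda\}$. A pair misranked by $w_\theta$ is misranked by $w$ or by $w^*$, so
$$R^*\le R(w_\theta)\le R(w)+R^*<c_1/\chi.$$
By Lemmas 12 and 10(c), $\theta\mapsto R(w_\theta)$ is convex, with strong convexity modulus at least $c(R^*)^3\kappa^{-4}\sin^2\alpha$. Its derivative is $0$ at $\theta=0$ and $-\lambda\langle w^*,\nabla R(w)\rangle$ at $\theta=1$. Therefore
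$$c(R^*)^3\kappa^{-4}\sin^2\alpha\le R(w)-R^*\le-\lambda\langle w^*,\nabla R(w)\rangle,$$
which gives both (3.1) and (3.2).

*Condition (H), large error.* Suppose $R(w)>\rho_0$. Then $R(w)-R^*\ge15R^*$, which gives (3.2). If also $w^\top\Delta\ge0$, then $1-R(w)\ge1/\mathrm e\ge\rho_0$. So $R(w)$ differs from both $R(w^*)$ and $R(-w^*)$ by at least $\rho_0/2$. Since $\|\nabla R\|\le C\sqrt\kappa$ on the sphere, we get $\sin\alpha\ge c\rho_0/\sqrt\kappa$. Lemma 11 now gives
$$-\langle w^*,\nabla R(w)\rangle\ge c\rho_0^3\kappa^{-3/2}\ge c\kappa^{-3}.$$

*Condition (S).* If $w^\top\Delta\ge0$ and $\theta\ge0$, Lemma 13 gives
$$\frac12-R(w+\theta w^*)\ge\frac{w^\top\Delta+\theta(w^*)^\top\Delta}{\Psi(w)+\theta\Psi(w^*)},$$
with equality at $\theta=0$. Comparing derivatives there yields
$$-\langle w^*,\nabla R(w)\rangle\ge\frac{\Psi(w^*)}{\Psi(w)}\big(R(w)-R^*\big),$$
and (3.1) follows. The last sentence of Theorem 2 follows from $R(-w)=1-R(w)$. ∎

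We record two consequences of Assumption 2:
$$(w^*)^\top\Delta\ge\frac{\|\Delta\|}{8\sqrt\kappa},\qquad\sup_wR(w)-R^*\le4\|\Delta\|.\tag{5.2}$$
Under (H), both follow from (5.1). Under (S), they follow from Lemma 13, using $R(w^*)\le R(\Delta)$ for the first.

### 5.3 Quadratic Growth under Symmetry

We begin with the transport argument behind the theorems of Busemann and Ball (1988), keeping track of two moments at once. Write $I_j(g)=\int_0^\infty r^jg(r)\,dr$.

**Lemma 14.** *Let $g_0,g_1$ be log-concave functions on $(0,\infty)$ with finite positive integrals, and let $\lambda\in(0,1)$. Suppose $g((1-\lambda)a+\lambda b)\ge g_0(a)^{1-\lambda}g_1(b)^\lambda$ for all $a,b>0$. Put $L=I_1(g_0)^{1-\lambda}I_1(g_1)^\lambda$ and*
$$B_j=L\Big[(1-\lambda)\frac{I_j(g_0)}{I_1(g_0)}+\lambda\frac{I_j(g_1)}{I_1(g_1)}\Big].$$
*Then there is a function $0\le h\le g$ with $I_2(h)=B_2$ and $I_0(h)\le B_0$.*

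*Proof.* Let $r_i:(0,1)\to(0,\infty)$ be the quantile function of the density $rg_i(r)/I_1(g_i)$. It is $C^1$, and $r_ir_i'g_i(r_i)=I_1(g_i)$. Put $r=(1-\lambda)r_0+\lambda r_1$. Define $h(r)=L/(rr')$ on the range of $r$, and $h=0$ elsewhere. By the AM–GM inequality,
$$h(r)\le\frac L{(r_0r_0')^{1-\lambda}(r_1r_1')^\lambda}=g_0(r_0)^{1-\lambda}g_1(r_1)^\lambda\le g(r).$$
Also $I_j(h)=L\int_0^1r^{j-1}$ and $\int_0^1r_i^{j-1}=I_j(g_i)/I_1(g_i)$. Use linearity for $j=2$ and convexity of $1/r$ for $j=0$. ∎

**Lemma 15 (Quantitative Busemann inequality).** *Let $q$ be an even continuous log-concave density on $\mathbb R^2$, and put*
$$F(s)=\int q(s,u)\,du,\qquad V(s)=\int u^2q(s,u)\,du.$$
*Suppose $t>0$, $F(t)>0$ and $\int uq(t,u)\,du=0$. Then for all $\lambda\in(0,1)$,*
$$V((1-\lambda)t)\ge V(t)\exp\Big\{\frac\lambda6\Big(1-\frac{F(t)}{F(0)}\Big)^3\Big\}.$$

*Proof.* The two functions $g^\pm(r)=q(t,\pm r)$ have a common value $a>0$ of $I_1$. The two functions $q(0,\pm r)$ coincide, and we call their value of $I_1$ $b$. Apply Lemma 14 on each half-line, between the sections at $t$ and at $0$, and add the results:
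$$V((1-\lambda)t)\ge a^{1-\lambda}b^\lambda\Big[(1-\lambda)\frac{V(t)}a+\lambda\frac{V(0)}b\Big]\ge V(t)^{1-\lambda}V(0)^\lambda.\tag{5.3}$$

By evenness, $q(-t,r)=g^-(r)$. So Lemma 14 also applies to $g^+,g^-$ and $g=q(0,\cdot)$, with weight $1/2$. Extend the resulting function evenly. This gives $0\le h\le q(0,\cdot)$ with
$$\int u^2h=V(t),\qquad\int h\le F(t).$$
The remainder $q(0,\cdot)-h$ is bounded by $q(0,0)$ and has mass at least $F(0)-F(t)\geq0$. Lemma A.1(b) gives $q(0,0)^2V(0)\le F(0)^3/2$. Together with Lemma A.1(d), this yields
$$V(0)-V(t)\ge\frac{(F(0)-F(t))^3}{12\,q(0,0)^2}\ge\frac{V(0)}6\Big(1-\frac{F(t)}{F(0)}\Big)^3.$$
Now use $\log(V(0)/V(t))\ge1-V(t)/V(0)$ in (5.3). ∎

**Proof of Theorem 4(b).** Assume $\gamma>0$. Fix a unit $v\perp w^*$, and let $\theta_0=c_3\gamma^7\kappa^{-2}$ for a small absolute $c_3\le1/3$. Take $w=w^*+\theta v$ with $0\le\theta\le\theta_0$, and put $t=w^\top\Delta$. By symmetry, $M_0(t)=\|f_w\|_\infty\le1$. Since $\nabla R(w^*)=0$, Lemma 10(a,b) shows that for $s$ near $0$,
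$$M_0(s)\ge\gamma/2,\qquad M_0(t)-M_0(s)\ge\gamma/2,\qquad|M_1(s)|\le C\kappa\theta_0.\tag{5.4}$$
In particular $t\ne0$ for every such $\theta$. As $t>0$ at $\theta=0$, it stays positive.

Fix $s<t$ near $0$ at which $M_0,M_1,M_2$ are differentiable. Put
$$\bar y=M_1(s)/M_0(s),\qquad Q=M_2-2\bar yM_1+\bar y^2M_0.$$
The density $q$ of $(w^\top Z,v^\top Z)$ is symmetric about $(t,v^\top\Delta)$. Choose $\beta$ with $\bar y+\beta(t-s)=v^\top\Delta$, and define
$$\tilde q(a,u)=q\big(t-a,\ v^\top\Delta-\beta a+u\big).$$
This is an even log-concave density, and its section at $a=t-s$ has mean zero. In the notation of Lemma 15, $F(a)=M_0(t-a)$ and
$$V(t-s-\epsilon)=\int(y-\bar y-\beta\epsilon)^2q(s+\epsilon,y)\,dy=Q(s+\epsilon)+O(\epsilon^2).$$
The cross term is $O(\epsilon^2)$ because $M_1-\bar yM_0$ is Lipschitz and vanishes at $s$.

Lemmas A.1(d) and 10(d) give $Q(s)\ge c\gamma^3$. Apply Lemma 15 with $\lambda=\epsilon/(t-s)$ and let $\epsilon\downarrow0$. By (5.4),
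$$Q'(s)\ge\frac{(\gamma/2)^3Q(s)}{6(t-s)}\ge c\gamma^6\kappa^{-1/2}.$$
Also $|\bar y|\le Cc_3\gamma^6/\kappa$. For small enough $c_3$, it follows that
$$M_2'(s)=Q'(s)+2\bar yM_1'(s)-\bar y^2M_0'(s)\ge b:=c\gamma^6\kappa^{-1/2}.$$
By Lemma 10(c), $R(w^*+\theta v)-R^*\ge b\theta^2/2$ on $[0,\theta_0]$.

To extend this bound to all directions, consider
$$D(w)=\Psi(w)(R(w)-R^*)=(\tfrac12-R^*)\Psi(w)-w^\top\Delta.$$
It is convex and positively homogeneous, and $D(w^*)=0$. Hence $D(w^*+\theta v)\ge b\theta\min\{\theta,\theta_0\}$ for all $\theta\ge0$. Any unit vector has the form $w=w^*\cos\alpha+v\sin\alpha$ with $\alpha\in[0,\pi]$. By subadditivity,
$$D(w)\ge D(w+2w^*)=(2+\cos\alpha)\,D\Big(w^*+\frac{\sin\alpha}{2+\cos\alpha}v\Big)\ge b\theta_0\sin^2\alpha.$$
Dividing by $\Psi(w)\le5\sqrt\kappa$ completes the proof. ∎

**Proof of Theorem 4(c).** We may assume $t=(w^*)^\top\Delta>0$. Lemma A.1(b) gives $f(0)\ge cR^*/\sqrt\kappa$ and $\|f\|_\infty\ge c/\sqrt\kappa$.

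Let $g$ be the density of $(w^*)^\top x^-$. Then $\psi(s)=f(t+s)$ is the autocorrelation of $g$, so
$$\psi(0)-\psi(s)=\tfrac12\|g-g(\cdot+s)\|_{L^2}^2.$$
By the triangle inequality, $\psi(0)-\psi(jt)\le j^2(\psi(0)-\psi(t))$ for integers $j\ge1$. Since $\psi$ is an even unimodal density, $\psi(jt)\le1/(2jt)$.

Take $j=\lceil1/(t\psi(0))\rceil$. Then $\psi(jt)\le\psi(0)/2$. Also $j\le2/(\frac12-R^*)$, because $\frac12-R^*\le t\psi(0)$. Therefore
$$\|f\|_\infty-f(0)=\psi(0)-\psi(t)\ge\tfrac18\|f\|_\infty(\tfrac12-R^*)^2.\qquad∎$$

### 5.4 One-step Progress and Convergence Rates

Let $\mathcal E$ be the event $\|\hat\Delta-\Delta\|\le\|\Delta\|/(64\sqrt\kappa)$. On $\mathcal E$ we have $\big\|e-\Delta/\|\Delta\|\big\|\le1/(32\sqrt\kappa)$. It follows that $w^\top\Delta>0$ for all $w\in\mathcal W$. By (5.2), it also follows that $\mathcal W$ contains a positive multiple $w^\circ$ of $w^*$.

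Outside $\mathcal E$ the regret is at most $4\|\Delta\|$. Since $\mathbb E\|\hat\Delta-\Delta\|^2\le2\kappa d/n$, Markov's inequality gives
$$4\|\Delta\|\Pr(\mathcal E^c)\le C\min\Big\{\kappa\sqrt{\frac dn},\ \frac{\kappa^2d}{\|\Delta\|n}\Big\}.\tag{5.5}$$
Now condition on an initial sample in $\mathcal E$. Write $r_k=\mathbb E\|w_k-w^\circ\|^2\le C\kappa$ and $\varepsilon_k=\mathbb ER(w_k)-R^*$.

**Lemma 16.** *There is $a=c\kappa^{-7/2}$ such that, whenever $\eta_k\le\eta_0$,*
$$r_{k+1}\le r_k-a\eta_k\varepsilon_k+C\eta_k\frac{\sqrt{\kappa r_k}}m+C\kappa\eta_k^2\frac dm.\tag{5.6}$$

*Proof.* For $w\in\mathcal W$, scale invariance and (3.1) give
$$\langle w-w^\circ,\nabla R(w)\rangle=-\frac{\|w^\circ\|}{\|w\|}\Big\langle w^*,\nabla R\Big(\frac w{\|w\|}\Big)\Big\rangle\ge a(R(w)-R^*).$$
Proposition 1 and Lemma 10(b) give $\mathbb E\|g(w_k)\|^2\le C\kappa(\varepsilon_k+d/m)$. The projection is nonexpansive, so
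$$r_{k+1}\le r_k-2a\eta_k\varepsilon_k+C\eta_k\sqrt{\kappa r_k}/m+C\kappa\eta_k^2(\varepsilon_k+d/m).$$
The choice of $\eta_0$ ensures $C\kappa\eta_k\le a$. ∎

**Proof of Theorem 3.** Summing (5.6) with $\eta_k=\eta_0/d$ gives
$$\frac1T\sum_{k=1}^T\varepsilon_k\le\mathrm{poly}(\kappa)\Big(\frac dT+\frac1m\Big).$$
We have $m\ge\sqrt{n/d}$ and $T\ge\sqrt{nd}/2$. Adding (5.5) completes the proof. ∎

**Proof of Theorem 5.** A line through two points of $\mathcal W$ has distance at least $1$ from the origin. So $|w\wedge w^\circ|\ge\|w-w^\circ\|$ on $\mathcal W$, and (3.2) gives $\varepsilon_k\ge\mu r_k/(256\kappa)^2$. Thus $a\varepsilon_k\ge2\sigma r_k$. Young's inequality turns (5.6) into
$$r_{k+1}\le(1-\sigma\eta_k)r_k+\frac{C\kappa\eta_k}{\sigma m^2}+C\kappa\eta_k^2\frac dm.$$
Put $j=k+k_0$ and multiply by $j(j-1)$:
$$j(j-1)r_{k+1}\le(j-1)(j-2)r_k+\frac{C\kappa}{\sigma^2}\Big(\frac j{m^2}+\frac dm\Big).$$
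Summing over $k$ gives
$$r_{T+1}\le\frac{Ck_0^2r_1}{T^2}+\frac{C\kappa}{\sigma^2}\Big(\frac1{m^2}+\frac d{mT}\Big)\le\frac{\mathrm{poly}(\kappa)}{\mu^2}\cdot\frac dn.$$
Since $\nabla R(w^\circ)=0$, Lemma 10(b) gives $\varepsilon_{T+1}\le C\kappa r_{T+1}$. Finally, (3.2) and (5.2) imply $\mu\le\min\{1,4\|\Delta\|\}$, so the contribution (5.5) obeys the same bound. ∎

### 5.5 Proofs of the Lower Bounds

**Proof of Theorem 7.** We construct classes for which a whole sphere of scorers is optimal, and then perturb them so that a cubic form breaks the tie.

*Step 1: a hard cubic form.* We use the reduction of Nesterov (2003). Take a graph with at least one edge, clique number $\omega$, and $D$ vertices and edges in total. On $\mathbb R^D$, define
$$P(u)=\sum_{\text{edges }ij}u_iu_ju_{ij}.$$
The theorem of Motzkin and Straus (1965) states that the maximum of $\sum_{\text{edges }ij}z_iz_j$ over the probability simplex is $(1-1/\omega)/2$. Optimizing the edge variables by Cauchy–Schwarz therefore gives
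$$\max_{\|u\|=1}P(u)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$
Knowing this maximum within $cD^{-2}$ determines $\omega$.

Apply to each edge the identity
$$24xyz=(x+y+z)^3+(x-y-z)^3+(-x+y-z)^3+(-x-y+z)^3.$$
This produces vectors $a_j$ with $\sum_j(a_j^\top u)^3=24P(u)$. The matrix $\sum_ja_ja_j^\top$ is diagonal, and its entries are multiples of $4$ not exceeding $4D$. Append pairs of opposite coordinate vectors until this matrix equals $4DI$. The sum of cubes is unchanged.

*Step 2: the classes.* Take independent $G,G'\sim N(0,I_D)$, $U$ uniform on $[-2,2]$, and standard exponential variables $E_0,E_1,\dots$. For $4D\tau^2\le1$, set
$$x^-=(U,\ G),\qquad x^+=\Big(ME_0-3,\ \ G'-\tau\sum_{j\ge1}(E_j-1)a_j\Big).$$
Assumption 1 holds with $\kappa=2M^2$, and $\chi\le M$. Both classes can be sampled in polynomial time to any polynomial number of bits. With $X=ME_0-3-U$, the first coordinate shows that
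$$R^*\le\Pr\{X\le0\}\le\mathbb E(3+U)/M=3/M.$$

Define $A_s(y)=\mathbb E\Phi((sX+y)/\sqrt2)$. If $w$ is a positive multiple of $(s,u)$ with $\|u\|=1$, then $\mathrm{AUC}(w)=\mathbb EA_s(-\tau Y)$, where $Y=\sum_{j\geq1}(E_j-1)a_j^\top u$. We have
$$\mathbb EY=0,\qquad\mathbb EY^2=4D,\qquad\mathbb EY^3=48P(u),\qquad\mathbb EY^4\le CD^2.$$
The first four derivatives of $A_s$ are bounded uniformly in $s$. Taylor's formula gives
$$\mathrm{AUC}(w)=A_s(0)+2D\tau^2A_s''(0)-8\tau^3A_s'''(0)P(u)+O(\tau^4D^2).\tag{5.7}$$

*Step 3: the cubic coefficient does not vanish.* The function $h(s)=A_s(0)$ extends continuously to $[-\infty,\infty]$. Its endpoint values are the AUCs of the two scorers that use only the first coordinate. Put $\pi_0=\Pr\{X>0\}>1/2$. Then $h(\infty)=\pi_0$, $h(-\infty)=1-\pi_0$ and $h(0)=1/2$.

For $y\le1$ we have $\Pr\{X+y>0\}=\pi_0e^{y/M}$. Averaging over $y\sim N(0,2/s^2)$ gives, for large $s$,
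$$h(s)=\pi_0e^{1/(Ms)^2}+O(e^{-cs^2})>\pi_0.$$
So every maximizer $s$ of $h$ is finite and nonzero. At such an $s$, put $\xi=sX/\sqrt2$. Then
$$0=sh'(s)=\mathbb E[\xi\varphi(\xi)],\qquad A_s'''(0)=2^{-3/2}\,\mathbb E[(\xi^2-1)\varphi(\xi)].$$
Let $\nu$ be the law of $\xi$ reweighted by $\varphi$. The first identity says that $\nu$ has mean zero. It is supported on a half-line, so its variance is less than $1$ by Lemma A.1(e). Hence $A_s'''(0)<0$.

By compactness, there is $b>0$, depending only on $M$, such that $h(s)\ge\max h-b$ implies that $s$ is finite and $A_s'''(0)\le-b$.

*Step 4: decoding.* Take $\tau=c_MD^{-4}$ and $\varepsilon=c_M\tau^3D^{-2}$, where $c_M>0$ is a small rational depending only on $M$. By (5.7), an $\varepsilon$-optimal scorer has $h(s)\ge\max h-\varepsilon-CD\tau^2\ge\max h-b$. Compare it with the scorer that has the same $s$ and a maximizer of $P$ in place of $u$. This gives
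$$8b\tau^3\big(\max P-P(u)\big)\le\varepsilon+C\tau^4D^2.$$
Thus $\max P-P(u)\le Cc_M/(bD^2)$, and $P(u)$ determines $\omega$. ∎

**Proof of Proposition 8.** Normalize $\hat w$ and put $u=\Delta/r$. Since $R(\hat w)=\Phi(-r\hat w^\top u/\sqrt2)$,
$$R(\hat w)-R^*\ge cre^{-r^2/4}\|\hat w-u\|^2.$$
Let $a=\min\{(d-1)^{-1/2},(r\sqrt n)^{-1}\}$. Give the first $d-1$ coordinates of $u$ independent uniform values in $\{\pm a\}$, and let the last be the nonnegative number that makes $\|u\|=1$. Every test for one of these signs errs with probability at least $\Phi(-ra\sqrt n)\ge\Phi(-1)$. Therefore $\mathbb E\|\hat w-u\|^2\ge\Phi(-1)(d-1)a^2$, which proves the claim. ∎

**Proof of Proposition 9.** Let the two coordinates of $x^-$ be independent, the first a centered standard exponential and the second standard normal. Let the positive class be its translate by $\Delta=(1/8,1/16)$. Then $Z=\Delta+(L,\Gamma)$, where $L$ has density $e^{-|x|}/2$ and $\Gamma\sim N(0,2)$.

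We first show that no minimizer lies in the open set $\{w_1>0,\ 4w_2<w_1\}$. Move in the direction $v=(-1,2)$. This preserves $\mathbb E[w^\top Z]$ and decreases $\|w\|^2$. For $w_2\ne0$, let $k$ be the density of $w_2\Gamma$. The integration by parts identities $\mathbb E[\Gamma\psi(\Gamma)]=2\mathbb E\psi'(\Gamma)$ and $\mathbb E[L\psi(L)]=\mathbb E[(1+|L|)\psi'(L)]$ give, for every $s$,
$$\partial_v\mathbb E(w^\top Z-s)_+=\mathbb E\big[\big(4w_2-w_1(1+|L|)\big)\,k(s-w^\top\Delta-w_1L)\big]<0.$$
A short move meets $w_2=0$ at most once. It therefore strictly decreases both $\mathbb E(w^\top Z-s)_+$ and $\mathbb E(s-w^\top Z)_+$ for every $s$. The loss $\ell$ is an affine function plus a nonzero positive mixture of these hinge functions. So the objective strictly decreases wherever it is finite.

For the remaining scorers we use $\frac12-R(w)\le(w^\top\Delta)_+\|f_w\|_\infty$. If $w_1\le0$, this is at most $1/(32\sqrt\pi)$. If $w=(1,\theta)$ with $\theta\ge0$, then $1/\|f_w\|_\infty=2/\mathbb Ee^{-\theta|\Gamma|}$. This is convex in $\theta$ by Lemma A.2(b), so it lies above its tangent $2(1+2\theta/\sqrt\pi)$ at $0$. For $\theta\ge1/4$ we obtain
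$$\frac12-R(w)\le\frac{1+\theta/2}{16(1+2\theta/\sqrt\pi)}<0.0549.$$
On the other hand, $\frac12-R(1,0)=\frac12(1-e^{-1/8})>0.0587$. ∎

## 6 Conclusion

For log-concave classes, the true AUC of a linear scorer can be maximized in one pass when $R^*$ is below a constant multiple of $1/\chi$, or when the class difference is symmetric. The rates are minimax optimal, and allowing a larger multiple makes the problem NP-hard.

Several questions remain. Our bounds hold in expectation, and we have not optimized $c_0$ or the powers of $\kappa$ and $\gamma$. The fast step sizes require a lower bound on $\mu$. We also do not know whether the rate $d/n$ holds uniformly as $R^*\to0$, or whether the additional $\sqrt{n/d}$ memory is necessary.

## Appendix A. Lemmas

**Lemma A.1.**

(a) *Products, marginals and convolutions of log-concave functions are log-concave, as are affine images of log-concave measures (see Lovász and Vempala, 2007).*

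(b) *Let $X$ have a log-concave density $f$, distribution function $F$ and standard deviation $\sigma$. Then*
$$\frac1{\sqrt{12}\,\sigma}\le\|f\|_\infty\le\frac1\sigma,\qquad\frac1{\mathrm e}\le F(\mathbb EX)\le1-\frac1{\mathrm e},\qquad f\ge\frac c\sigma\min\{F,1-F\}.$$
*If $f$ is even, then $f(0)\le1/(\sqrt2\sigma)$ (Hensley, 1980; Bobkov, 1999; Lovász and Vempala, 2007).*

(c) *Every log-concave density on $\mathbb R^2$ that is isotropic, meaning that it has mean zero and identity covariance, is at most $Ce^{-c\|z\|}$ (see Kim and Samworth, 2016).*

(d) *If $0\le g\le B$ on $\mathbb R$ and $\int g=a$, then $\int|u|g\ge a^2/(4B)$ and $\int u^2g\ge a^3/(12B^2)$. Both integrals are minimized by $B$ times the indicator of a centered interval.*

(e) *A probability measure on $\mathbb R$ whose density is $\varphi$ times a log-concave function is the image of $N(0,1)$ under a nondecreasing $1$-Lipschitz map (Caffarelli, 2000). Hence its variance is less than $1$ unless it is a translate of $N(0,1)$.*

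**Lemma A.2** (Ball, 1988; see also Brazitikos et al., 2014).

(a) *Let $q$ be a positive log-concave density on $\mathbb R^2$. The star-shaped set whose radius in the unit direction $z$ is $\big(2\int_0^\infty rq(rz)\,dr\big)^{1/2}$ is convex.*

(b) *Let $X$ have an even log-concave density on $\mathbb R^d$. The reciprocal of the density of $w^\top X$ at $0$ defines a norm in $w$.*
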